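# Confidently Beating the MLE: the Largest Attainable c-value

Claude

*Autonomous unpublished manuscript*

**Abstract**

A c-value measures confidence that an alternative estimate has smaller loss than a default on the observed data. When it is small, the fault may lie with the bound, with the alternative, or with the problem itself. We ask how large a c-value against the maximum likelihood estimate (MLE) of a normal mean can be when both the alternative and the bound are chosen freely.

For every prior and every dimension, the answer is governed by one statistic $J(y)$, the expected fall in log marginal likelihood when noise is added to the data. For any $\gamma<3/4$, some estimate has c-value $1-e^{-\gamma J}$ whenever $J>0$. With high prior probability, no estimate has a c-value above $1-e^{-J-O(\sqrt J)}$. These c-values are valid at every parameter value, and the prior only specifies where we want power. We deduce which parameter sets allow the MLE to be beaten with confidence. For star-shaped sets, this is possible exactly when the risk of the MLE exceeds the minimax risk by a diverging amount, and the data can then certify that entire gain to first order. For general sets the risk criterion fails: on certain lattices an estimate wins by a diverging margin with probability tending to one, yet no valid procedure reliably detects any improvement.

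*Keywords:* Decision Theory, Normal Means, Shrinkage, Minimax Risk, Optimal Transport

## 1 Introduction

Classical decision theory tells us how much can be gained, on average, by abandoning the MLE of a normal mean. Under a prior, the best possible reduction in risk is the Fisher information of the marginal density (Brown, 1971). Over a parameter set, it is the gap between the risk of the MLE and the minimax risk. Neither number will persuade a reader who doubts the prior or the parameter set.

Trippe, Deshpande and Broderick (2021) introduced the c-value for such a reader. Given two estimates, they construct a lower confidence bound on the realized difference in loss that is valid at every parameter value. The c-value is the confidence level at which this bound reaches zero. They give bounds for several families of estimates, observe that these are conservative, and suspect that power is limited in low dimensions.

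In this work we let the alternative vary too, and ask **how much of the gain from shrinkage any procedure can demonstrate to a skeptic**. We optimize over all measurable estimates and all valid bounds. Three findings summarize the answer.

**Confidence under a prior.** The best attainable value of $\log\{1/(1-c)\}$ is determined, to first order and within a factor $3/4$, by an explicit statistic. No condition on the prior is needed, and no constant depends on the dimension. The mean of this statistic is an increment of entropy, whereas the Bayes gain is a derivative of entropy.

**Confidence over a parameter set.** Suppose that a star-shaped set allows a minimax gain $D$. Then an improvement of $D-O(D^{3/4})$ can be certified with high probability throughout the set, by a bound that remains valid outside it. This covers convex sets, $\ell_p$ balls, sparse vectors and low-rank matrices.

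**Gains that cannot be demonstrated.** Some parameter sets allow a diverging gain that no procedure can certify. There is also a ceiling on confidence. In dimension $N$, even at a single parameter value named in advance, the best attainable c-value is $1-e^{-(\kappa+o(1))N}$ with $\kappa=0.290\ldots$.

### 1.1 Organization of the article and contributions

Section 2 defines the statistic and states the two main theorems, and Section 2.1 discusses earlier work. Section 3 illustrates our construction with explicit estimates and finds the exact exponent for Gaussian priors. Section 4 treats parameter sets. Section 5 covers several alternatives and correlated noise, and Section 6 gives three applications. Proofs are in the Appendix.

## 2 Introducing the evidence drop

We observe $y=\theta+\epsilon$ with $\epsilon\sim\mathcal N(0,I_N)$. The default estimate is $y$. We write the alternative as $\theta^*(y)=y-G(y)$, and its *win* is
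$$W(\theta,y):=\|y-\theta\|^2-\|\theta^*(y)-\theta\|^2=2\epsilon^\top G(y)-\|G(y)\|^2 .$$
A *procedure* is an estimate together with a bound $b$ that satisfies
$$\mathbb P_\theta[W(\theta,y)\ge b(y,\alpha)]\ge\alpha\qquad\text{for all }\theta\in\mathbb R^N,\ \alpha\in[0,1].\tag{1}$$
Its c-value is $c(y):=\inf\{\alpha:b(y,\alpha)\le0\}$, with $\inf\emptyset=1$. We take all of these functions to be measurable. Since $c(y)>\alpha$ implies $b(y,\alpha)>0$,
$$\mathbb P_\theta[W\le0\text{ and }c(y)>\alpha]\le1-\alpha.\tag{2}$$
We abbreviate $\ell_\alpha:=\log\{1/(1-\alpha)\}$.

Let $\phi_t$ be the centered Gaussian density with covariance $tI$, let $\phi=\phi_1$, and let $\Phi$ be the standard normal distribution function. For a distribution $\mu$, write $\mu_t:=\mu*\phi_t$. Given a prior $\rho$, let $m:=\rho*\phi$ be the marginal density of $y$ and let $\mathbb P_\rho$ be the joint law. We define the *evidence drop*
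$$J_r(y):=\log m(y)-\mathbb E\log m_r(y+\sqrt r\,\xi),\qquad \xi\sim\mathcal N(0,I_N),$$
and set $J:=J_1$. It is finite and continuous, because $-C(1+\|z\|^2)\le\log m_r(z)\le0$.

Let $h$ denote differential entropy, and let $\mathcal I(m):=\int\|\nabla m\|^2/m$. Brown's identity says that $\mathcal I(m)$ is the largest possible value of $\mathbb E_\rho W$. By comparison, if $\rho$ has a finite second moment, de Bruijn's identity gives
$$\mathbb E_\rho J_r=h(m_r)-h(m)=\frac12\int_0^r\mathcal I(m_t)\,dt.\tag{3}$$

Our bounds come from exponential inequalities. Throughout, a tuning parameter $s\in(0,1)$ determines $\lambda:=s/\{2(1-s)\}$. We call a function $a(y)$ a *certificate* if some estimate satisfies
$$\mathbb E_\theta\exp\{a(y)-\lambda W(\theta,y)\}\le1\qquad\text{for all }\theta\in\mathbb R^N.$$
By Markov's inequality, that estimate has the valid bound and c-value
$$b(y,\alpha)=\frac{a(y)-\ell_\alpha}{\lambda},\qquad c(y)=1-e^{-a(y)_+}.\tag{4}$$

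Our first main result shows that the evidence drop can always be converted into confidence.

**Theorem 2.1.** *For every prior, every $s\in(0,1)$ and every $r\in(0,4s]$, the function $\{1-r/(4s)\}J_r$ is a certificate. In particular:*

*(a) For each $\gamma\in(0,3/4)$, some procedure has $c(y)=1-e^{-\gamma J(y)_+}$.*

*(b) For each $r\in(0,1]$, some procedure has $b(y,\alpha)=(2/r-1)\{J_r(y)-2\ell_\alpha\}$.*

Part (a) takes $r=1$, and part (b) takes $s=r/2$. Thus every prior yields an estimate whose win is at least $J(y)-2\ell_\alpha$ with probability at least $\alpha$, whatever the true parameter.

Our second main result shows that no procedure does much better.

**Theorem 2.2.** *Fix a prior and $\beta\in(0,1)$, and put*
$$q_r(y):=3+\sqrt{2\{J_r(y)+\log(2/\beta)\}_+}.$$
*Every procedure satisfies the following.*

*(a) $\mathbb P_\rho[c(y)>\Phi(q_1(y)+2)]\le\beta$.*

*(b) For all $r\in(0,1]$ and $\alpha<1$,*
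$$\mathbb P_\rho\big[\Phi(q_r(y))\le\alpha\ \text{ and }\ b(y,\alpha)>(1-r)^2q_r(y)^2/r\big]\le\beta .$$

For fixed $\beta$ and large $J$, part (a) reads $\log\{1/(1-c)\}\le J+O(\sqrt J)$. Together with Theorem 2.1(a), this locates the best exponent between $\frac34J$ and $J$ to first order.

The two parts (b) locate the size of the win that can be certified. Let $\ell_\alpha$ be large. On datasets with $J_r\ge3\ell_\alpha$, a win of $\ell_\alpha/r$ can be certified. On datasets with $J_r\le\ell_\alpha/3$, no procedure certifies more than $\ell_\alpha/r$, outside an event of probability $\beta$.

### 2.1 Related work

**Inference on realized loss.** Trippe et al. (2021) give finite-sample bounds for shrinkage towards a subspace, approximate bounds for affine estimates, and asymptotic bounds in two nonlinear cases. Stein's (1981) unbiased risk estimate (SURE) underlies a large literature on loss estimation, surveyed by Fourdrinier and Wells (2012). Bellec and Zhang (2021) compute its mean squared error for weakly differentiable estimates and derive confidence regions. These works analyze a given estimate. We know of no earlier result that determines the attainable confidence over all estimates and bounds.

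**Pitman closeness.** The probability $\mathbb P_\theta[W>0]$ has long been studied for shrinkage estimates (Sen, Kubokawa and Saleh, 1989; Perlman and Chaudhuri, 2012). A large c-value requires more, since the data must also show that the win is positive. Section 6.3 separates the two notions.

**Entropy, transport and e-values.** George, Liang and Xu (2006) identified $\mathbb E_\theta J_r$ as a gain in Kullback–Leibler predictive risk and wrote it as an integral of gains in quadratic risk. We use the statistic itself. The variable $e^{a-\lambda W}$ is an e-value for each $\theta$, and our separation argument is in the spirit of the duality of Grünwald, de Heide and Koolen (2024). That argument leads to the entropy-minus-transport functional of Jordan, Kinderlehrer and Otto (1998). Nonlinear changes of Gaussian variables are classical (Ramer, 1974). The heat flow inequalities we use are also standard (Otto and Villani, 2000; Bobkov, Gentil and Ledoux, 2001).

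## 3 Special case: explicit estimates and Gaussian priors

The estimate in Theorem 2.1 comes from an existence argument. In this section we illustrate the mechanism behind it in cases where everything can be written down.

### 3.1 Construction of the lower bound

Associate with an estimate the point $z(y):=y+2\lambda G(y)$, which lies on the opposite side of $y$ from $\theta^*(y)$. Completing the square gives
$$\phi(y-\theta)\,e^{-\lambda W(\theta,y)}=\phi(z-\theta)\,e^{\|z-y\|^2/(2s)}.\tag{5}$$
If $y\mapsto z(y)$ is a diffeomorphism, a change of variables shows that
$$a(y)=\log|\det\nabla z(y)|-\frac{\|z(y)-y\|^2}{2s}\tag{6}$$
is a certificate. A good certificate therefore comes from a map that expands volume while moving points only a short distance.

**Bound 3.1 (Arbitrary prior: modified posterior mean vs. MLE).** *Let $\bar\theta(z)$ and $V(z)$ be the posterior mean and covariance given an observation $z$. Solve $y=(1-s)z+s\bar\theta(z)$ for $z$, and report $\theta^*(y):=\bar\theta(z)$. Then*
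$$a(y)=-\log\det\{(1-s)I_N+sV(z)\}-\frac s2\|z-\bar\theta(z)\|^2$$
*is a certificate for this estimate, so the bound in (4) is valid.*

Indeed, $z\mapsto(1-s)z+s\bar\theta(z)$ is a gradient map with Jacobian $(1-s)I_N+sV(z)\succeq(1-s)I_N$, so it is a diffeomorphism. Moreover $z-y=s\{z-\bar\theta(z)\}=2\lambda G(y)$, so (6) applies.

Let $\mathrm{SURE}(z)=\|z-\bar\theta(z)\|^2+2\operatorname{tr}V(z)-N$. The inequality $\log x\le x-1$ gives the simpler valid bound
$$(1-s)\{N-\mathrm{SURE}(z)-2\ell_\alpha/s\}.$$

*Remark.* By (5), this estimate minimizes the posterior expectation of $e^{-\lambda W}$. It has the form of the exponentiated least squares aggregate of Dai, Han, Yang and Zhang (2018), at a temperature below the range covered by their oracle inequalities.

For log-concave priors, this explicit procedure certifies nearly the whole Bayes gain on average.

**Proposition 3.2.** *Let $\rho$ be log-concave with $\mathcal I:=\mathcal I(m)\ge10\ell_\alpha>0$. With $s=\sqrt{2\ell_\alpha/(5\mathcal I)}$, Bound 3.1 satisfies $\mathbb E_\rho\, b(y,\alpha)\ge\mathcal I-2\sqrt{10\,\mathcal I\ell_\alpha}$.*

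### 3.2 The exact exponent for Gaussian priors

**Proposition 3.3.** *Let $\rho=\mathcal N(0,\tau^2I_N)$ with $\tau\ge0$ fixed. Let $\sigma>1$ solve $(1+\tau^2)\sigma(\sigma-1)=1$, and put*
$$\kappa:=\log\sigma-\frac{\sigma-1}{2\sigma}.$$
*If $0<\kappa'<\kappa$, some procedures have $\mathbb P_\rho[c(y)>1-e^{-\kappa'N}]\to1$ as $N\to\infty$. If $\kappa'>\kappa$, this probability tends to zero for all procedures.*

At $\tau=0$, $\sigma$ is the golden ratio and $\kappa=0.290\ldots$. By translation, this ceiling applies at every parameter value. Reaching level $\alpha$ with non-negligible probability thus requires a dimension of about $3.4\,\ell_\alpha$ as $\alpha\to1$. In this sense, the low-dimensional difficulty suspected by Trippe et al. (2021) affects every procedure.

Here $J/N\to\frac12\log\{1+1/(1+\tau^2)\}$ in probability. The ratio of $\kappa$ to this limit is $0.837\ldots$ at $\tau=0$ and tends to one as $\tau\to\infty$. Hence the leading constant in Theorem 2.2(a) is sharp, and the constant $3/4$ in Theorem 2.1(a) cannot be raised to $0.84$.

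## 4 Confident improvement over a parameter set

We now ask for power at every point of a nonempty set $K$, while still requiring validity on all of $\mathbb R^N$. We say that sets $K_n\subset\mathbb R^{N_n}$ *admit confident improvement* if there are procedures with
$$\inf_{\theta\in K_n}\mathbb P_\theta[c_n(y)>\alpha]\to1\qquad\text{for every }\alpha<1.$$

**Theorem 4.1.** *Arbitrary sets $K_n$ admit confident improvement if and only if, for every sequence of finitely supported priors $\rho_n$ on $K_n$, the associated evidence drop $J$ tends to infinity in $\mathbb P_{\rho_n}$-probability.*

For most sets of statistical interest, this criterion reduces to a familiar quantity. Define the *minimax gain*
$$D(K):=N-\inf_{\theta^*}\sup_{\theta\in K}\mathbb E_\theta\|\theta^*(y)-\theta\|^2 .$$
A set is *star-shaped* if it contains the segment from some fixed one of its points to each of the others.

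**Theorem 4.2.**

*(a) Let $K$ be star-shaped, let $D=D(K)$, and let $0<L<D$. There is a procedure, with bound decreasing in $\alpha$, such that*
$$\inf_{\theta\in K}\mathbb P_\theta\Big[b(y,1-e^{-L})\ge D-6D^{3/4}L^{1/4}\Big]\ge1-e^{-L}.$$

*(b) Let $K_n$ be arbitrary sets with $D(K_n)\to\infty$, and let $\alpha_n\uparrow1$ with $\alpha_n<1$. If some procedures have $\inf_{\theta\in K_n}\mathbb P_\theta[b_n(y,\alpha_n)\ge w_n]\to1$, then $\limsup w_n/D(K_n)\le1$.*

*(c) Star-shaped sets $K_n$ admit confident improvement if and only if $D(K_n)\to\infty$.*

The minimax gain is an average, and it is guaranteed only if $\theta\in K$. Part (a) shows that, to first order, the same gain can be obtained on nearly every dataset and demonstrated to someone who does not believe that $\theta\in K$. The remainder does not involve $N$, so the result is informative however slowly $D$ grows with the dimension.

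## 5 Extending the reach of certificates

### 5.1 Several alternatives

Suppose that $a_1,\dots,a_k$ are certificates, for the same $s$, with estimates $\theta^*_1,\dots,\theta^*_k$. For positive weights $p_j$ that sum to one, define
$$e^{a}:=\sum_jp_je^{a_j},\qquad \theta^*:=e^{-a}\sum_jp_je^{a_j}\theta_j^*.\tag{7}$$
Since $e^{-\lambda W}$ is convex in the estimate, $e^{a-\lambda W}\le\sum_jp_je^{a_j-\lambda W_j}$. Hence $a$ is a certificate, and $a\ge\max_j(a_j+\log p_j)$. An analyst can therefore try several priors at a logarithmic cost, without choosing an order of comparison.

### 5.2 Correlated noise

Suppose that the noise has known covariance $\Sigma\succ0$, with extreme eigenvalues $\varsigma_{\min}$ and $\varsigma_{\max}$. Use tildes for the whitened problem under its own squared error loss. The choice $G=\varsigma_{\min}\Sigma^{-1/2}\tilde G$ gives $W\ge\varsigma_{\min}\tilde W$. Conversely, $\tilde G=\Sigma^{1/2}G/\varsigma_{\max}$ gives $\tilde W\ge W/\varsigma_{\max}$. Rescaling a bound does not change its c-value, so the two problems have exactly the same attainable c-values.

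## 6 Applications

### 6.1 Bounded means

Let $K=\prod_i[-R_i,R_i]$. Minimax risk is additive over the coordinates (Donoho, Liu and MacGibbon, 1990). The minimax gain on $[-R,R]$ lies between $1/(1+R^2)$ and $1$, and it is asymptotic to $\pi^2/R^2$ as $R\to\infty$ (Bickel, 1981). By Theorem 4.2(c), confident improvement is possible exactly when $\sum_i(1+R_i^2)^{-1}\to\infty$.

On a cube with $1\ll R\ll\sqrt N$, a win of $(1+o(1))\pi^2N/R^2$ can be certified. This is almost ten times $N/(1+R^2)$, the best worst-case expected win of an affine estimate.

### 6.2 A few small means

Let $K$ consist of the vectors with at least $k$ coordinates in $[-1,1]$, the others being unrestricted. This set is star-shaped. The choice $G_i(y)=\eta\operatorname{sign}(y_i)$ has expected win at least $4\eta k\phi(1)-N\eta^2$ on $K$. Optimizing over $\eta$ gives $D(K)\ge4\phi(1)^2k^2/N$.

Conversely, suppose that $k\le C\sqrt N$ along a subsequence with $N\to\infty$. The prior $\mathcal N(0,\tau^2I_N)$ with $\tau=\sqrt N/(2C)$ gives $K$ probability tending to one, and it has $\mathcal I(m)\le4C^2$. Theorem 2.2(a) and inequality (8) in the Appendix then rule out confident improvement. It is therefore possible exactly when $k/\sqrt N\to\infty$.

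### 6.3 Means on a fine lattice

The last example shows that Theorem 4.2(c) fails for general sets.

**Proposition 6.1.** *Let $\omega\sim\sqrt{\log N}$ be the larger root of $N\omega e^{-\omega^2}=1$, and let $K=(2\pi/\omega)\mathbb Z^N$. Then $D(K)\ge2\omega$, and some estimate has $\inf_{\theta\in K}\mathbb P_\theta[W>\omega]\to1$. However, uniformly over procedures and levels,*
$$\inf_{\theta\in K}\mathbb P_\theta[c(y)>\alpha]\le2(1-\alpha)+o(1).$$

An analyst who knows that $\theta\in K$ can be nearly certain of beating the MLE by a diverging margin. At $\alpha=0.95$, the worst-case chance of demonstrating any improvement is asymptotically at most 10%.

## 7 Discussion

We have characterized, for arbitrary priors and parameter sets, when the MLE of a normal mean can be confidently beaten. Fisher information measures the gain that is available, and the evidence drop measures the gain that can be demonstrated. On star-shaped sets the two gains agree to first order, while on lattices they can differ without limit.

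Several limitations remain. The best constant in Theorem 2.1(a) lies between $0.75$ and $0.84$, and we have not determined it. We do not know whether the remainder in Theorem 4.2(a) has the optimal order. The estimates in these two theorems are not constructed explicitly, and we have shown that the explicit Bound 3.1 is efficient only for log-concave priors. Finally, our arguments use Gaussian noise with known covariance and take the MLE as the default.

## Appendix

### A.1 Standard facts

Let $\mathsf d$ be the quadratic Wasserstein distance. In (F1)–(F3), distributions have finite second moments and the entropies that appear are finite.

**(F1)** For $0\le t_1<t_2$, $h(\mu_{t_2})-h(\mu_{t_1})=\frac12\int_{t_1}^{t_2}\mathcal I(\mu_t)\,dt$, and $\mathcal I(\mu_t)$ is nonincreasing (Stam, 1959; Barron, 1986).

**(F2)** $\mathsf d^2(\mu,\mu_r)\le\frac r2\{h(\mu_r)-h(\mu)\}$.

To see this, note that $\mu_t$ solves the continuity equation with velocity $-\frac12\nabla\log\mu_t$. Hence $\mathsf d(\mu,\mu_r)\le\frac12\int_0^r\mathcal I(\mu_t)^{1/2}dt$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). Now apply Cauchy–Schwarz and (F1).

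**(F3)** $h(\mu)\le h(\nu_t)+\mathsf d^2(\mu,\nu)/(2t)$.

Indeed, the Gibbs variational inequality gives
$$\mathbb E\log\nu_t(x+\sqrt t\,\xi)\le\log\nu_{2t}(y)+\|x-y\|^2/(2t).$$
Integrate against an optimal coupling of $x\sim\nu$ and $y\sim\mu$, and use $\int\log\nu_{2t}\,d\mu\le-h(\mu)$.

**(F4)** If $f$ is measurable and bounded below, then
$$\mathbb E_\theta\exp\inf_x\{f(x)+\tfrac12\|x-y\|^2\}\le\exp\mathbb E_\theta f(y).$$
Bobkov and Götze (1999) give this for bounded $f$, and truncation extends it.

**(F5)** $D(K)=\inf_\rho\mathcal I(\rho*\phi)$, where $\rho$ ranges over finitely supported priors on $K$. This combines Brown's identity with the minimax theorem (Johnstone, 2019, Chapter 4 and Appendix A).

Finally, Jensen's inequality gives $e^{-J_r}\le m_{2r}/m$, so $\mathbb E_\rho e^{-J_r}\le1$. Since $x_+\le x+e^{-x}$, (3) and (F1) imply that priors with finite second moment satisfy
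$$\mathbb E_\rho(J_r)_+\le\tfrac r2\,\mathcal I(m)+1.\tag{8}$$

### A.2 Proof of Theorem 2.1

Fix $s$. For a ball $B$, let $\mathcal C_B$ be the set of pairs $(f,G)\in L^1(B)\times L^2(B;\mathbb R^N)$ such that
$$\int_B\exp\{f-2\lambda(y-\theta)^\top G+\lambda\|G\|^2\}\,\phi(y-\theta)\,dy\le1\qquad\text{for all }\theta.\tag{9}$$
Let $\mathcal D_B$ be its projection onto the first coordinate.

**Lemma A.1.** *The set $\mathcal D_B$ is convex and closed in $L^1(B)$, and $\int_Bf$ is bounded above on it. A locally integrable function is a certificate if and only if its restriction to every ball $B$ lies in $\mathcal D_B$.*

*Proof.* The integrand in (9) is convex in $(f,G)$, so $\mathcal C_B$ is convex. By Fatou's lemma it is closed, and hence weakly closed. Apply Jensen's inequality to (9) at $\theta=0$, using the uniform distribution on $B$. This gives
$$\int_B\Big(f+\frac\lambda2\|G\|^2\Big)\le C_B\tag{10}$$
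for a constant depending only on $B$ and $\lambda$. If $f_n\to f$ with $(f_n,G_n)\in\mathcal C_B$, then $G_n$ is bounded in $L^2$. Any weak limit point $G$ has $(f,G)\in\mathcal C_B$. Thus $\mathcal D_B$ is closed.

If $a$ is a locally integrable certificate, the same application of Jensen's inequality shows that its $G$ is locally square integrable. So $a|_B\in\mathcal D_B$.

Conversely, choose $G_n$ with $(a,G_n)\in\mathcal C_{B_n}$ for balls $B_n\uparrow\mathbb R^N$. By (10) and a diagonal argument, a subsequence converges weakly on every $B_k$ to some $G$. Then $(a,G)\in\mathcal C_{B_k}$ for all $k$, and monotone convergence finishes the proof. ∎

**Lemma A.2.** *Let $0<r\le4s$. Suppose that $A$ is continuous and that*
$$\int A\,d\mu\le h(\mu_r)-h(\mu)$$
*for every bounded, compactly supported density $\mu$. Then $a:=\{1-r/(4s)\}A$ is a certificate.*

*Proof.* Otherwise $a|_B\notin\mathcal D_B$ for some ball $B$. The set $\mathcal D_B$ contains zero, so the Hahn–Banach theorem provides $\mu\in L^\infty(B)$ with
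$$\int_Ba\mu>\sup_{f\in\mathcal D_B}\int_Bf\mu.\tag{11}$$
Subtracting a nonnegative integrable function preserves $\mathcal D_B$, so $\mu\ge0$. By (10), inequality (11) survives the addition of a small positive constant to $\mu$. After normalizing, we may assume that $\mu$ is a probability density on $B$, bounded above and away from zero.

Let $(Y,Z)$ be an optimal coupling of $\mu$ and $\mu_r$. Define
$$G(y):=\mathbb E\Big[\frac{Z-Y}{2\lambda}\,\Big|\,Y=y\Big],\qquad f(y):=\mathbb E\Big[\log\frac{\mu(Y)}{\mu_r(Z)}-\frac{\|Z-Y\|^2}{2s}\,\Big|\,Y=y\Big].$$
These lie in $L^2(B)$ and $L^1(B)$, since $|\log\mu_r|$ grows at most quadratically. By the conditional Jensen inequality and (5), the integrand in (9) is at most
$$\mu(y)\,\mathbb E\Big[\frac{\phi(Z-\theta)}{\mu_r(Z)}\,\Big|\,Y=y\Big].$$
This integrates to one because $Z\sim\mu_r$. Hence $f\in\mathcal D_B$. But (F2) gives
$$\int f\,d\mu=h(\mu_r)-h(\mu)-\frac{\mathsf d^2(\mu,\mu_r)}{2s}\ge\Big(1-\frac r{4s}\Big)\{h(\mu_r)-h(\mu)\}\ge\int a\,d\mu,$$
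which contradicts (11). ∎

To prove the theorem, let $\mu$ be a bounded, compactly supported density. By data processing,
$$h(\mu_r)-h(\mu)-\int J_r\,d\mu=\mathrm{KL}(\mu\|m)-\mathrm{KL}(\mu_r\|m_r)\ge0.$$
Apply Lemma A.2 with $A=J_r$. ∎

### A.3 Proof of Theorem 2.2

We test the procedure against the smoothed prior $\rho_{2r}$, under which $y$ has density $m_{2r}$. Represent this model as
$$\vartheta\sim\rho,\qquad\theta\mid\vartheta\sim\mathcal N(\vartheta,2rI_N),\qquad y\mid\theta\sim\mathcal N(\theta,I_N).$$
Write $\Pi$ for its posterior probability or expectation given $y$. Put
$$R:=J_r(y)+\log\{m_{2r}(y)/m(y)\},$$
which is nonnegative by Jensen's inequality.

**Lemma A.3.** *Let $0<r\le1$ and $q:=3+\sqrt{2R}$. For every $y$ and every unit vector $u$,*
$$\Pi\big[u^\top(y-\theta)\le(1-r)q/\sqrt r\,\big]\ge\Phi(-q).$$

*Proof.* Set $X:=u^\top(y-\vartheta)$, $M:=X\sqrt{r/\{(1+r)(1+2r)\}}$ and $Z:=u^\top\xi$. Averaging over the components of $\xi$ orthogonal to $u$ gives
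$$\frac{\mathbb E[m_r(y+\sqrt r\xi)\mid Z]}{m_{2r}(y)}=\Pi\Big[\frac{\phi_{1+r}(X+\sqrt rZ)}{\phi_{1+2r}(X)}\Big],$$
with univariate densities on the right. The logarithm of their ratio is
$$-\frac{M^2}2-\sqrt{\frac{1+2r}{1+r}}\,MZ+\Big\{\frac12\log\Big(1+\frac r{1+r}\Big)-\frac{rZ^2}{2(1+r)}\Big\}.$$
The term in braces has nonpositive mean. With $\zeta:=\sqrt{3/2}\,|Z|$, Jensen's inequality therefore yields
$$-R\le\mathbb E\log\Pi\big[e^{-M^2/2+\zeta|M|}\big].\tag{12}$$

We claim that $H:=\Pi[e^{-M^2/2};|M|\le q]\ge e^{-q^2/2}$. Suppose not. For $|M|>q$ we have
$$-M^2/2+\zeta|M|\le-q^2/2+\zeta q+\zeta^2/2.$$
The posterior expectation in (12) is then at most $e^{-q^2/2+\zeta q}(1+e^{\zeta^2/2})$. Since $\mathbb E\zeta<1$ and $\log2+\mathbb E\zeta^2/2<3/2$, we obtain $-R<-q^2/2+q+3/2$. This says $(q-3)(q+1)<(q-3)^2$, which is false. The claim follows.

Given $\vartheta$ and $y$,
$$u^\top(y-\theta)=\frac{\sqrt{1+r}\,M+\sqrt2\,rZ'}{\sqrt{r(1+2r)}},\qquad Z'\sim\mathcal N(0,1).$$
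Moreover,
$$\sqrt{1+r}-\sqrt2\,r=\frac{(1-r)(1+2r)}{\sqrt{1+r}+\sqrt2\,r}\le(1-r)\sqrt{1+2r}.$$
So the event in the lemma occurs whenever $|M|\le q$ and $Z'\le-|M|$. Because $e^{x^2/2}\Phi(-x)$ is decreasing, its probability is at least
$$\Pi[\Phi(-|M|);|M|\le q]\ge e^{q^2/2}\Phi(-q)H\ge\Phi(-q).\qquad∎$$

To prove the theorem, take $u=G(y)/\|G(y)\|$, or any fixed unit vector when $G(y)=0$. Then $W\le\{u^\top(y-\theta)\}_+^2$. Let $E:=\{m_{2r}\le2m/\beta\}$. Markov's inequality gives $\mathbb P_\rho[E^c]\le\beta/2$.

On $E$ we have $R\le J_r+\log(2/\beta)$, and so $q\le q_r$. The function $R\mapsto e^R\Phi(-3-\sqrt{2R})$ is decreasing. With $x(y):=(1-r)q_r(y)/\sqrt r$, Lemma A.3 therefore gives, on $E$,
$$m_{2r}(y)\,\Pi[W\le x(y)^2]\ \ge\ m(y)e^{-J_r}e^R\Phi(-3-\sqrt{2R})\ \ge\ \frac2\beta\,m(y)\Phi(-q_r).$$
Averaging (1) over $\theta\sim\rho_{2r}$, we conclude that
$$\mathbb E_\rho\big[\Phi(-q_r);\,E,\ b(y,\alpha)>x(y)^2\big]\le\frac\beta2(1-\alpha).\tag{13}$$
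Part (b) follows, since $\Phi(-q_r)\ge1-\alpha$ on the event in question.

For part (a), take $r=1$, so that $x=0$. Suppose that $c>\Phi(q_1+2)$ and $\lceil q_1\rceil=k$. Then $b(y,\Phi(k+1))>0$ and $\Phi(-q_1)\ge\Phi(-k)$. Applying (13) for each $k\ge3$,
$$\mathbb P_\rho[c>\Phi(q_1+2)]\le\frac\beta2+\frac\beta2\sum_{k\ge3}\frac{\Phi(-k-1)}{\Phi(-k)}\le\frac\beta2+\frac\beta2\sum_{k\ge3}e^{-k-1/2}<\beta.\qquad∎$$

### A.4 Proofs for Section 3

**Proof of Proposition 3.2.** The marginal $m$ is log-concave, so $g:=-\nabla\log m$ satisfies $0\preceq\nabla g=I_N-V\preceq I_N$. We have $z-y=sg(z)$. Averaging $\nabla g$ along the segment from $y$ to $z$ gives $g(y)=(I_N-sS)g(z)$ for some $0\preceq S\preceq I_N$. Hence
$$g(y)^\top g(z)\ge(1-s)\|g(z)\|^2,\qquad\|g(y)\|\le\|g(z)\|.$$
The eigenvalues of $\nabla z$ lie in $[1,1/(1-s)]$, where $\log x\ge(1-s)(x-1)$. Integration by parts is justified because $z-y$ is Lipschitz and $m$ has exponential tails. For $s\le1/5$, (6) now gives
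$$\mathbb E_\rho a\ge s(1-s)\,\mathbb E_\rho[g(y)^\top g(z)]-\frac s2\mathbb E_\rho\|g(z)\|^2\ge s\{(1-s)^2-\tfrac12\}\,\mathcal I.$$
Thus $\mathbb E_\rho b\ge(1-5s)\mathcal I-2\ell_\alpha/s$. Substitute the stated value of $s$. ∎

**Proof of Proposition 3.3.** Under $\mathbb P_\rho$, $\|y\|^2/N\to1+\tau^2=1/\{\sigma(\sigma-1)\}$ in probability. Taking $z=\sigma y$ in (6) gives a certificate with
$$a/N\to\log\sigma-(\sigma-1)/(2s\sigma).$$
Choosing $s$ close to one proves the first claim.

For the converse, consider the prior $\mathcal N(0,(\sigma-1)^{-1}I_N)$, with marginal $m'$. Under it,
$$\epsilon\mid y\sim\mathcal N\big((1-\sigma^{-1})y,\ \sigma^{-1}I_N\big).$$
Every estimate therefore has $W\le0$ with posterior probability at least $\Phi(-x)$, where $x=(\sigma-1)\|y\|/\sqrt\sigma$. By (2),
$$\mathbb E_\rho[\Phi(-x)m'/m;\ c>\alpha]\le1-\alpha.$$
Direct calculation gives
$$m'(y)/m(y)=\sigma^{-N}\exp\{(\sigma-1)^2\|y\|^2/2+x^2/2\}.$$
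Hence $N^{-1}\log\{\Phi(-x)m'/m\}\to-\kappa$ in $\mathbb P_\rho$-probability. Taking $1-\alpha=e^{-\kappa'N}$ proves the second claim. ∎

### A.5 Proofs for Section 4

**Proof of Theorem 4.1.** If the sets admit confident improvement, then $c_n\to1$ in probability under any priors $\rho_n$ on $K_n$. Theorem 2.2(a) gives $\limsup\mathbb P_{\rho_n}[J\le C]\le\beta$ for every $C$ and $\beta$. This proves necessity.

For sufficiency, fix $s=1/2$ and $T>2$. Let $\mathcal V$ be the set of functions $w$ such that $1/2\le w\le T$ and $\log w$ is a certificate. It is convex by (7), and it is closed in $L^2(\phi)$ by Lemma A.1. Being bounded, it is weakly compact. Each map $w\mapsto\mathbb E_\theta w$ is linear and weakly continuous. Fan's (1953) minimax theorem therefore gives
$$\max_{w\in\mathcal V}\inf_{\theta\in K_n}\mathbb E_\theta w=\inf_\rho\max_{w\in\mathcal V}\mathbb E_\rho w,$$
where $\rho$ ranges over finitely supported priors on $K_n$.

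Zero is a certificate, and so is $J/2$ by Theorem 2.1. By (7), $\min\{T,(1+e^{J/2})/2\}\in\mathcal V$ for every prior. The hypothesis thus makes the right side tend to $T$. The maximizers then satisfy $\inf_{\theta\in K_n}\mathbb P_\theta[w_n\ge T/2]\to1$, and on this event $c_n\ge1-2/T$. Let $T$ increase slowly with $n$. ∎

**Proof of Theorem 4.2(a).** Translate $K$ so that it is star-shaped about the origin. Set
$$s:=(L/D)^{1/4},\quad r:=2s,\quad t:=s^2,\quad v:=1+r,\quad k:=(r-2t)/2=s(1-s).$$

*Step 1: a lower bound on Fisher information.* For $D'\in(0,D)$, choose an estimate $y-G_0(y)$ whose win $W_0$ has mean at least $D'$ on $K$. Put $g(w):=G_0(w/\sqrt v)/\sqrt v$ and
$$F(x):=\mathbb E\big[2r^{-1/2}\xi^\top g(x+\sqrt r\xi)-\|g(x+\sqrt r\xi)\|^2\big]\in[-\infty,N/r].$$
If $x\sim\nu$ and $w=x+\sqrt r\xi$, then $\mathbb E[r^{-1/2}\xi\mid w]=-\nabla\log\nu_r(w)$. Completing the square shows that
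$$\int F\,d\nu\le\mathcal I(\nu_r)\tag{14}$$
for finitely supported $\nu$. The same conditioning with $\nu=\mathcal N(\theta,I_N)$ gives
$$\mathbb E_\theta F(y)=v^{-1}\,\mathbb E_{\theta/\sqrt v}W_0\ge D'/v\qquad\text{for }\theta\in K.\tag{15}$$
Here we used $\theta/\sqrt v\in K$, which is the only use of the star-shaped assumption.

*Step 2: a certificate.* Define
$$A(y):=\sup_x\{kF(x)-\|x-y\|^2/t\}.$$
This function is finite. It is continuous because $A(y)+\|y\|^2/t$ is convex.

Let $\mu$ be a bounded, compactly supported density, and let $\eta>0$. By compactness, finitely many points $x$ suffice to approximate the supremum within $\eta$ on the support of $\mu$. Assigning one of them to each $y$ and using (14), we obtain a finitely supported $\nu$ with
$$\int A\,d\mu\le k\,\mathcal I(\nu_r)-\mathsf d^2(\mu,\nu)/t+\eta.$$
Convolution does not increase $\mathsf d$, so two applications of (F3) give
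$$h(\mu)\le h(\nu_t)+\frac{\mathsf d^2(\mu,\nu)}{2t},\qquad h(\nu_{r-t})\le h(\mu_r)+\frac{\mathsf d^2(\mu,\nu)}{2t}.$$
By (F1), $h(\nu_{r-t})-h(\nu_t)\ge k\,\mathcal I(\nu_r)$. Combining these inequalities and letting $\eta\downarrow0$ yields $\int A\,d\mu\le h(\mu_r)-h(\mu)$. By Lemma A.2, $A/2$ is a certificate. Its bound is
$$b(y,\alpha)=\frac{1-s}{s}\{A(y)-2\ell_\alpha\}.$$

*Step 3: power.* Apply (F4) with $f=-tkF/2$ and use (15). For $\theta\in K$, this gives $\mathbb E_\theta e^{-tA/2}\le e^{-tkD'/(2v)}$. Hence $A\ge kD'/v-2L/t$ with probability at least $1-e^{-L}$. On this event, since $L=s^4D$,
$$b(y,1-e^{-L})\ge\frac{(1-s)^2}{1+2s}D'-2s(1-s)(1+s^2)D.$$
We have $(1-s)^2/(1+2s)>1-4s$ and $(1-s)(1+s^2)\le1$. For $D'$ close enough to $D$, the right side is therefore at least $(1-6s)D$. ∎

**Proof of Theorem 4.2(b) and (c).** Write $D_n=D(K_n)$. By (F5), choose finitely supported priors $\rho_n$ on $K_n$ with $\mathcal I(\rho_n*\phi)\le D_n+1$.

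For (b), choose $r=r_n\to0$ with $rD_n\to\infty$ and $rD_n=o(\ell_{\alpha_n})$. For fixed $\beta$, (8) gives $\mathbb E_{\rho_n}q_r^2\le(1+o(1))rD_n$. In particular, $\Phi(q_r)\le\alpha_n$ with probability tending to one. Theorem 2.2(b) then implies
$$\mathbb P_{\rho_n}[q_r^2/r\ge w_n]\ge1-\beta-o(1).$$
Markov's inequality gives $\limsup w_n/D_n\le1/(1-\beta)$. Let $\beta\downarrow0$.

For (c), if $D_n\to\infty$, apply (a) with $L=\sqrt{D_n}$. If $D_n$ is bounded along a subsequence, then so is $\mathbb E_{\rho_n}J_+$ by (8), and Theorem 4.1 rules out confident improvement. ∎

### A.6 Proof of Proposition 6.1

Put $\delta:=e^{-\omega^2/2}$, so that $N\delta^2=1/\omega$, and take $G_i(y)=2\omega\delta\sin(\omega y_i)$. For $\theta\in K$,
$$W=\sum_i\{4\omega\delta\,\epsilon_i\sin(\omega\epsilon_i)-4\omega^2\delta^2\sin^2(\omega\epsilon_i)\}.$$
We have $\mathbb E[\epsilon_i\sin(\omega\epsilon_i)]=\omega\delta\le1$ and $\mathbb E\sin^2(\omega\epsilon_i)\le1/2$. Hence $\mathbb E_\theta W\ge2\omega$ and $\operatorname{Var}_\theta W\le64\omega$. The first two claims follow, the second by Chebyshev's inequality.

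For the last claim, fix $N$. Let $Q$ be a cube made of lattice cells centered at points of $K$, and let $Q$ grow. If $\theta$ is uniform on $Q$, then $(y,\epsilon)$ has density $\mathbf 1_Q(y-\epsilon)\phi(\epsilon)/|Q|$. Its total variation distance from $\mathbf 1_Q(y)\phi(\epsilon)/|Q|$ tends to zero. Under the latter law, $W\le0$ has conditional probability at least $1/2$ given $y$. By (2), the fraction of $Q$ on which $c>\alpha$ is at most $2(1-\alpha)+o(1)$.

Now let $\rho$ be uniform on $K\cap Q$. Its marginal $m$ gives $Q$ mass tending to one. By Poisson summation, $m\le p/|Q|$, where
$$p(y)=\prod_i\sum_{j\in\mathbb Z}\delta^{j^2}\cos(j\omega y_i).$$
The average of $(p-1)^2$ over a cell is
$$\chi_N^2:=\Big(\sum_{j\in\mathbb Z}\delta^{2j^2}\Big)^N-1 .$$
Applying Cauchy–Schwarz and letting $Q$ grow, we obtain
$$\inf_{\theta\in K}\mathbb P_\theta[c>\alpha]\le2(1-\alpha)+\chi_N.$$
Finally, $\chi_N\to0$ as $N\to\infty$, because $N\delta^2\to0$. ∎
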